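# On a Helly-Type Condition for Regularity in Constrained Optimization with Infinite-Dimensional Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems with finite-dimensional image, Moldovan and Pellegrini characterized the existence of Lagrange multipliers through the tangent cone to the convex hull of the extended image. We let the constraints take values in a Banach space $Y$. We ask when the convex hull can be replaced by the combinations of a bounded number of points, for all problems with a given set of feasible perturbations. If $Y$ contains no copy of $\ell_1$ and the constraint cone is normal, this is possible exactly when finitely many continuous linear functionals dominate the norm on the convex cone generated by those perturbations. The equivalence fails in every Banach space containing $\ell_1$. Under the same two assumptions we also determine, for each $k$, when the combinations of $k$ points bound the norm of a multiplier.

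## 1 Introduction

This paper concerns the existence of saddle-point multipliers for the problem of minimizing $f(x)$ subject to $x\in X$ and $g(x)\in D$, where $D$ is a closed convex cone. In image space analysis [10], a multiplier corresponds to a hyperplane which supports the extended image $\mathcal E$ at the origin and gives positive weight to the objective. When the image is finite-dimensional, Moldovan and Pellegrini [13, Theorem 4.1] characterize this situation by two requirements. One is a Helly-type test on simplices. The other is that the tangent cone to $\operatorname{conv}\mathcal E$ miss the positive objective axis. They leave the infinite-dimensional case for future study.

Pellegrini [14] extended the approach to a more general format. In infinite dimensions, Boţ, Csetnek and Moldovan [3] gave sufficient conditions for convex problems, and Flores-Bazán and Mastroeni [8] characterized strong duality for nonconvex ones by means of the whole convex hull of the image. Problems with one constraint are treated in [7]. If no convex hull is taken, the tangent cone condition describes calmness and exact penalization instead; see [6] and the recent work of Peng, Kasimbeyli, Flores-Bazán and Yao [15].

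We study the conditions between these two extremes. Condition $(R_k)$ is the tangent cone condition with combinations of only $k$ points of $\mathcal E$, so it is itself of Helly type. Let $W=g(X)-D$ be the set of feasible perturbations in the constraint space $Y$, and let $\Gamma$ be the closed convex cone it generates. Call $k$ *decisive* if $(R_k)$ characterizes the existence of a multiplier for all problems with the given $D$ and $W$. For equality constraints this means: for the given constraints and every objective. The main result, Theorem 4.1, includes the following statement.

> If $Y$ contains no copy of $\ell_1$ and $D$ is normal, then a decisive $k$ exists if and only if there is a bounded linear map $T:Y\to\mathbb R^N$ with $\|v\|\le |Tv|$ on $\Gamma$. The equivalence is false in every Banach space containing $\ell_1$.

This settles the range of validity of the criterion in all reflexive spaces, for normal $D$, with no convexity, continuity or compactness assumption on the data. The "if" part is a short application of Helly's theorem, and it already covers the setting of [13]. The main contribution is the converse, together with the exact class of spaces in which it holds.

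Two lines of work in convex geometry are close to ours. Boltyanskii [2] expressed the Helly number of convex sets in $\mathbb R^n$ with prescribed normals through minimal positive dependences. Ivanov [11] characterized by Rademacher type the Banach spaces which satisfy an *approximate* Helly theorem for arbitrary convex sets; see also [12]. Our question concerns *exact* solvability of infinite linear systems with prescribed normals.

Section 2 proves the sufficient condition and Section 3 proves its necessity. Section 4 applies both to constrained optimization. Section 5 starts from calmness and determines the values of $k$ which yield a bound on the multiplier. Section 6 discusses interior-point conditions.

We use the following notation. $Y$ is a real Banach space with dual $Y^*$ and origin $O$, $d(v;A)$ is the distance from $v$ to $A$, and $|\cdot|$ is the Euclidean norm. "$Y$ contains $\ell_1$" means that a closed subspace of $Y$ is isomorphic to $\ell_1$. For a nonempty subset $A$ of $Y$ or of $\mathbb R\times Y$ and an integer $k\ge1$, put
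$$\operatorname{pos}_kA=\Big\{\sum_{i=1}^k t_ia_i:\ t_i\ge0,\ a_i\in A\Big\},\qquad \operatorname{pos}A=\bigcup_k\operatorname{pos}_kA .$$
We set $\operatorname{pos}_0A=\{O\}$ and $\operatorname{cone}A=\operatorname{pos}_1A$. The Bouligand tangent cone to $A$ at the origin is $TC(A)$. For a closed convex cone $\Gamma$ we write $L(\Gamma)=\Gamma\cap(-\Gamma)$.

## 2 A Helly-type condition for regular separability

**Definition 2.1.** Let $Z\subseteq\mathbb R\times Y$ be nonempty. A *multiplier* of $Z$ is a $\lambda\in Y^*$ such that $u+\lambda(v)\le0$ for all $(u,v)\in Z$. With $\inf\emptyset=+\infty$, put
$$\mu_k(Z)=\inf\{M\ge0:\ u\le M\|v\|\ \ \forall (u,v)\in\operatorname{pos}_kZ\},\qquad \mu(Z)=\sup_k\mu_k(Z).$$

**Definition 2.2.** A closed convex cone $\Gamma\subseteq Y$ is *finitely normed* if, for some $N$, there is a bounded linear map $T:Y\to\mathbb R^N$ with $\|v\|\le|Tv|$ for all $v\in\Gamma$.

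Such a $T$ is injective on $L(\Gamma)$, which is therefore finite-dimensional.

**Theorem 2.1.** *Let $\Gamma$ be finitely normed and let $r=\dim L(\Gamma)$. There is a constant $C>0$ such that $\mu(Z)\le C\mu_{r+1}(Z)$ for every nonempty $Z\subseteq\mathbb R\times\Gamma$. In particular, $Z$ has a multiplier if and only if $\mu_{r+1}(Z)<\infty$.*

We need two lemmas. The first is a standard form of the Hahn–Banach theorem. The second is known for pointed cones; see [9] and the references there.

**Lemma 2.1.** *$Z$ has a multiplier of norm at most $M$ if and only if $\mu(Z)\le M$.*

*Proof.* Necessity is clear. If $\mu(Z)\le M$, the function
$$p(y)=\inf\{M\|y-v\|-u:\ (u,v)\in\operatorname{pos}Z\}$$
is sublinear and satisfies $|p(y)|\le M\|y\|$. A linear functional $\lambda\le p$ has norm at most $M$, and $\lambda(v)\le -u$ for $(u,v)\in Z$. □

**Lemma 2.2.** *If $\Gamma$ is finitely normed, there is $\nu\in Y^*$ such that $d(v;L(\Gamma))\le\nu(v)$ for all $v\in\Gamma$.*

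*Proof.* Put $L=L(\Gamma)$, $G=\operatorname{cl}T(\Gamma)$ and $S=L(G)$. Clearly $T(L)\subseteq S$. Given $a\in S$, take $v_n,v_n'\in\Gamma$ with $Tv_n\to a$ and $Tv'_n\to-a$. Then
$$\|v_n+v'_m\|\le|Tv_n+Tv'_m|\to0\qquad(n,m\to\infty).$$
Hence $(v_n)$ is Cauchy, and its limit $v$ satisfies $v'_m\to-v$. Thus $v\in L$ and $Tv=a$, which proves $S=T(L)$.

The cone $G\cap S^\perp\subseteq\mathbb R^N$ is closed and pointed, and $G=S+(G\cap S^\perp)$. So there is $h\in S^\perp$ with $d(a;S)\le\langle h,a\rangle$ on $G$. For $v\in\Gamma$ choose $l\in L$ with $|Tv-Tl|=d(Tv;S)$. Since $v-l\in\Gamma$, we get $\|v-l\|\le\langle h,Tv\rangle$. □

*Proof of Theorem 2.1.* Let $P$ be a bounded projection onto $L=L(\Gamma)$. Multiplying the functional of Lemma 2.2 by $\|I-P\|$, we obtain $\nu\in Y^*$ with $\|v-Pv\|\le\nu(v)$ on $\Gamma$. Suppose $M=\mu_{r+1}(Z)<\infty$. To each $(u,v)\in Z$ associate the compact convex set
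$$\{\xi\in L^*:\ \|\xi\|\le M,\ \ u+\xi(Pv)\le M\nu(v)\}.$$
By Lemma 2.1, any $r+1$ points of $Z$ have a common multiplier of norm at most $M$. Its restriction to $L$ belongs to the corresponding $r+1$ sets. By Helly's theorem all the sets have a common point $\xi$. Then $\xi\circ P-M\nu$ is a multiplier of $Z$ of norm at most $(\|P\|+\|\nu\|)M$. □

**Remark.** We do not use the simplex test of [13, Theorem 2.1], which as stated does not imply separation. Take the cone $\{(u,0,0):u>0\}$ and the set $\{(1,\pm1,0),(1,0,\pm1)\}$. No three of these points project onto a triangle with the origin in its interior, so the test holds vacuously. Yet $\theta\ge0$ and $\theta\pm\lambda_i\le0$ for $i=1,2$ force $(\theta,\lambda)=O$.

## 3 Necessity of the condition on the cone

Throughout this section $V\subseteq Y$ is nonempty and $\Gamma=\operatorname{cl}\operatorname{pos}V$.

**Definition 3.1.** $V$ has property $(P_k)$ if every nonempty $Z\subseteq\mathbb R\times\operatorname{cone}V$ with $\mu_k(Z)<\infty$ has a multiplier.

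**Theorem 3.1.** *Suppose that $V$ has property $(P_k)$ for some $k\geq1$.*

*(i) If $Y$ does not contain $\ell_1$, then $\Gamma$ is finitely normed.*

*(ii) If $\operatorname{cl}\operatorname{cone}V$ is convex, then, for any $Y$, the cone $\Gamma$ is finitely normed and $\dim L(\Gamma)\le k-1$.*

The assumption on $Y$ in (i) cannot be weakened.

**Example 3.1.** Let $Y$ contain $\ell_1$. Choose unit vectors $e_n$ and a constant $B$ with $\sum|a_n|\le B\|\sum a_ne_n\|$ for all finite sums. Let $V=\{O\}\cup\{\pm e_n:n\ge1\}$. Then $\Gamma$ is an infinite-dimensional subspace, so it is not finitely normed.

Nevertheless $V$ has $(P_2)$. Let $Z\subseteq\mathbb R\times\operatorname{cone}V$ have $M=\mu_2(Z)<\infty$. For fixed $n$, the intervals $\{\xi\in[-M,M]:u+a\xi\le0\}$ with $(u,ae_n)\in Z$ meet pairwise, by Lemma 2.1. So they have a common point $\xi_n\in[-M,M]$. The functional $e_n\mapsto\xi_n$ has norm at most $BM$ on the span of the $e_n$. Any continuous linear extension of it is a multiplier of $Z$.

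The proof of Theorem 3.1 uses four classical results.

- **Ramsey's theorem.** For each finite colouring of the $p$-element subsets of an infinite set, some infinite subset has all its $p$-element subsets of one colour.
- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **The Bessaga–Pełczyński principle** [1]. A normalized weakly null sequence has a basic subsequence. In particular, this subsequence has uniformly bounded biorthogonal functionals in $Y^*$.
- **Rosenthal's theorem** [16]. If $Y$ does not contain $\ell_1$, every bounded sequence in $Y$ has a weakly Cauchy subsequence.

We begin with three consequences of $(P_k)$.

**Lemma 3.1.** *If $V$ has $(P_k)$, there is $\nu\in Y^*$ such that, for every $j\ge1$,*
$$d\big(-y;\operatorname{pos}_{j(k-1)}V\big)\le\nu(y)\qquad\forall y\in\operatorname{pos}_jV. \tag{1}$$
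*In particular $\nu\ge0$ on $\Gamma$.*

*Proof.* The function $a(v)=d(-v;\operatorname{pos}_{k-1}V)$ is positively homogeneous. If $v_1,\dots,v_k\in\operatorname{cone}V$, then $a(v_i)\le\|v_1+\dots+v_k\|$ for each $i$. Hence the set $\{(a(v),v):v\in\operatorname{cone}V\}$ has $\mu_k\le k$, and so it has a multiplier $-\nu$. This gives (1) for $j=1$. The general case follows by addition. □

The next proof combines Ramsey stabilization with passage to differences, a device that goes back to Brunel and Sucheston [4].

**Lemma 3.2.** *If $V$ has $(P_k)$, then for each fixed $j\ge1$ every weakly null sequence in $\operatorname{pos}_jV$ tends to $O$ in norm.*

*Proof.* Suppose not. After normalizing and passing to a subsequence, we have a weakly null sequence $z_n\in\operatorname{pos}_jV$ and biorthogonal functionals $\xi_n$ with $\|\xi_n\|\le B$. Write $z_n$ as the sum of a family $F_n$ of $j$ vectors of $\operatorname{cone}V$.

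For $\sigma\subset\mathbb N$ with $1\le|\sigma|\le k$, let $E_\sigma$ be the span of the $F_n$, $n\in\sigma$. Fix an Auerbach basis of $E_\sigma$ and pad it with zeros to a list $b_1(\sigma),\dots,b_{jk}(\sigma)$. Each $y\in E_\sigma$ is a combination of this list with coefficients of modulus at most $\|y\|$.

We choose infinite sets $I_0\supset I_1\supset\cdots$ of integers, with $n_{t+1}:=\min I_t\notin I_{t+1}$, having the following property. Whenever $\alpha\subseteq\{n_1,\dots,n_t\}$, $p\ge0$ and $1\le|\alpha|+p\le k$, the vectors
$$\Big(\xi_n\big(b_i(\alpha\cup\{m_1,\dots,m_p\})\big)\Big)_{i=1}^{jk},\qquad n<m_1<\dots<m_p\ \text{ in } I_t, \tag{2}$$
form a set of diameter at most $2^{-t}$ in the sum norm of $\mathbb R^{jk}$. This is possible by Ramsey's theorem, since the vectors lie in $[-B,B]^{jk}$ and only finitely many pairs $(\alpha,p)$ occur at step $t$.

Let $\sigma\subset\{n_1,n_2,\dots\}$ with $1\le|\sigma|\le k$, and let $y\in E_\sigma$. If $n_{t+1},n_{t+2}\notin\sigma$, use (2) with $\alpha=\sigma\cap\{n_1,\dots,n_t\}$ and $\{m_1,\dots,m_p\}=\sigma\setminus\alpha$. It gives
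$$|\xi_{n_{t+1}}(y)-\xi_{n_{t+2}}(y)|\le2^{-t}\|y\|.$$
At most $k$ even values of $t$ are not covered by this estimate, and for them the left side is at most $2B\|y\|$. Therefore the series
$$\Phi(y)=\sum_{t=0,2,4,\dots}\big(\xi_{n_{t+1}}(y)-\xi_{n_{t+2}}(y)\big)$$
converges absolutely on each such $E_\sigma$, and there $|\Phi(y)|\le(2+2kB)\|y\|$. It defines a linear functional on the algebraic span of $\bigcup_tF_{n_t}$.

The set $Z=\{(\Phi(v),v):v\in\bigcup_tF_{n_t}\}$ thus has $\mu_k(Z)\le2+2kB$, so it has a multiplier $\lambda$. For even $t$ we have $\Phi(z_{n_{t+1}})=1$, whence $\lambda(z_{n_{t+1}})\le-1$. This contradicts weak convergence to $O$. □

**Lemma 3.3.** *Suppose that $V$ has $(P_k)$ and that $Y$ does not contain $\ell_1$. Let $\nu$ be as in Lemma 3.1. For every $\delta>0$ there are a finite-dimensional subspace $E$ and a number $R>0$ such that*
$$d(y;E)\le\delta\|y\|+R\nu(y)\qquad\forall y\in\operatorname{pos}_kV. \tag{3}$$

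*Proof.* If this fails for some $\delta$, we can choose inductively unit vectors $y_n\in\operatorname{pos}_kV$ with
$$d(y_n;\operatorname{span}\{y_1,\dots,y_{n-1}\})>\delta+n\nu(y_n).$$
Their mutual distances exceed $\delta$, and $\nu(y_n)\to0$. By Rosenthal's theorem we may pass to a weakly Cauchy subsequence, still denoted $(y_n)$. By (1) there are $y_n'\in\operatorname{pos}_{k(k-1)}V$ with $\|y_n+y_n'\|\to0$. The vectors
$$y_{n+1}+y_n'=(y_{n+1}-y_n)+(y_n+y'_n)$$
belong to $\operatorname{pos}_{k^2}V$ and tend weakly to $O$. The lower limit of their norms is at least $\delta$, contradicting Lemma 3.2. □

Two further lemmas do not involve $(P_k)$.

**Lemma 3.4.** *Suppose that $\Gamma$ is not finitely normed. For every finite-dimensional subspace $E$, every $\nu\in Y^*$ and every $\varepsilon>0$, there is a unit vector $z\in\operatorname{pos}V$ with $d(z;E)\ge1/4$ and $|\nu(z)|<\varepsilon$.*

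*Proof.* Choose functionals $\xi_1,\dots,\xi_N$ of norm one with $\max_i|\xi_i(e)|\ge\frac34\|e\|$ on $E$. Put $T=(4\xi_1,\dots,4\xi_N,\nu/\varepsilon)$. By assumption and density, some unit vector $z\in\operatorname{pos}V$ has $|Tz|<1$. If $\|z-e\|<1/4$ with $e\in E$, then $|\xi_i(e)|>9/16$ for some $i$. This gives $|\xi_i(z)|>5/16$, contrary to $|Tz|<1$. □

**Lemma 3.5.** *Let $D$ be a closed convex cone and $M\ge0$. Suppose that $u\le M\,d(v;D)$ for all $(u,v)\in\operatorname{pos}_kZ$. There is a positively homogeneous Lipschitz function $\varphi:Y\to\mathbb R$ such that $\varphi(v)\ge u$ for all $(u,v)\in Z$, and*
$$\sum_{i=1}^k\varphi(y_i)\le M\,d\Big(\sum_{i=1}^ky_i;D\Big)\qquad\forall y_1,\dots,y_k\in Y. \tag{4}$$

*Proof.* Use the McShane-type formula $\varphi(y)=\sup\{u-M\|y-v\|:(u,v)\in\operatorname{cone}Z\}$. Then $|\varphi(y)|\le M\|y\|$, and all assertions except (4) are immediate. For $(u_i,v_i)\in\operatorname{cone}Z$ we have
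$$\sum_i\big(u_i-M\|y_i-v_i\|\big)\le M\,d\Big(\sum_iv_i;D\Big)-M\Big\|\sum_i(y_i-v_i)\Big\|\le M\,d\Big(\sum_iy_i;D\Big).$$
Taking suprema proves (4). □

*Proof of Theorem 3.1.* **(i)** Suppose that $\Gamma$ is not finitely normed, and take $\nu$ from Lemma 3.1. We construct functionals $\psi_n\in Y^*$ and finite families $F_n$ in $\operatorname{cone}V$. Write $\Phi_n=\psi_1+\dots+\psi_n$ and $\Phi_0=0$.

At step $n$, let $A_n=F_1\cup\dots\cup F_{n-1}$. Since $A_n$ is finite, there is $C_n\ge0$ such that
$$\|v\|\le C_n\nu(v)\qquad\text{for all }v\in A_n\text{ with }\nu(v)>0. \tag{5}$$
Put
$$a_n=4(n+1+\|\Phi_{n-1}\|),\qquad \delta_n=\frac{2^{-n}}{a_n(1+C_n\|\nu\|)}.$$
Lemma 3.3 with $\delta=\delta_n$ gives $E_n$ and $R_n$. Enlarge $E_n$ so that it contains $A_n$; this preserves (3). By Lemma 3.4 there is a unit vector $z_n\in\operatorname{pos}V$ with $d(z_n;E_n)\ge1/4$ and $a_nR_n\nu(z_n)\le1$. Let $F_n$ be a finite family in $\operatorname{cone}V$ with sum $z_n$. Choose $\xi_n\in Y^*$ of norm one, vanishing on $E_n$, with $\xi_n(z_n)\ge1/4$, and set
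$$\psi_n=a_n(\xi_n-R_n\nu).$$
By (3) and the choice of $a_n$,
$$\psi_n(y)\le a_n\delta_n\|y\|\qquad\forall y\in\operatorname{pos}_kV, \tag{6}$$
$$\Phi_n(z_n)\ge-\|\Phi_{n-1}\|+a_n/4-1=n. \tag{7}$$

Consider $Z=\{(\Phi_n(v),v):n\ge1,\ v\in F_n\}$. By (7), a multiplier $\lambda$ would satisfy $\lambda(z_n)\le-n$ for all $n$. So $Z$ has no multiplier. We show that $\mu_k(Z)\le1$, which contradicts $(P_k)$.

Take $v_i\in F_{n_i}$ and $t_i\ge0$ for $i=1,\dots,k$, and put
$$y=\sum_it_iv_i,\qquad y_n=\sum_{i:\,n_i\ge n}t_iv_i,\qquad w_n=\sum_{i:\,n_i<n,\ \nu(v_i)>0}t_iv_i .$$
The functional $\psi_n$ vanishes at every $v\in A_n$ with $\nu(v)=0$. Hence $\psi_n(y_n)=\psi_n(y-w_n)$, where $y-w_n\in\operatorname{pos}_kV$. Since $\nu\ge0$ on $\Gamma$, (5) gives
$$\|w_n\|\le C_n\nu(w_n)\le C_n\nu(y)\le C_n\|\nu\|\,\|y\|.$$
Now (6) yields $\psi_n(y_n)\le2^{-n}\|y\|$. Therefore
$$\sum_it_i\Phi_{n_i}(v_i)=\sum_n\psi_n(y_n)\le\|y\|,$$
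as required.

**(ii)** Here $\operatorname{cone}V$ is dense in $\Gamma$. We first check that $\Gamma$ has $(P_k)$. Let $Z\subseteq\mathbb R\times\Gamma$ have $\mu_k(Z)<\infty$, and apply Lemma 3.5 with $D=\{O\}$. By $(P_k)$ for $V$, some $\lambda\in Y^*$ satisfies $\varphi+\lambda\le0$ on $\operatorname{cone}V$. By continuity this holds on $\Gamma$, so $\lambda$ is a multiplier of $Z$. We may thus assume $V=\Gamma$.

Suppose that $L(\Gamma)$ contains independent vectors $w_1,\dots,w_k$, and put $w_0=-\sum_{i=1}^k w_i$. Any $k$ of these $k+1$ vectors are independent, so the set $\{(1,w_i):0\le i\le k\}$ has finite $\mu_k$. It has no multiplier, because the $w_i$ sum to $O$. Hence $\dim L(\Gamma)\le k-1$.

Suppose now that $\Gamma$ is not finitely normed. Lemmas 3.1 and 3.4 give inductively $z_n,z_n'\in\Gamma$ with
$$\|z_n\|=1,\qquad\|z_n+z'_n\|\le2^{-n},\qquad d(z_n;\operatorname{span}\{z_j,z_j':j<n\})\ge\tfrac14 .$$
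Put $v_n=z_n'+z_{n+1}\in\Gamma$. These vectors and their partial sums have norm at most $3$. Each $v_n$ is at distance at least $1/4$ from the span of its predecessors.

In a nonnegative combination $y$ of at most $k$ distinct $v_n$, the coefficient of highest index is therefore at most $4\|y\|$. Deleting that term leaves a vector of norm at most $13\|y\|$. Repeating this shows that the coefficients sum to at most $13^k\|y\|$. So the set $\{(1,v_n):n\ge1\}$ has finite $\mu_k$. It has no multiplier, because the partial sums of $(v_n)$ are bounded. This contradicts $(P_k)$. □

## 4 A regularity condition for constrained optimization

Let $X$ be a nonempty set, $f:X\to\mathbb R$, $g:X\to Y$, and let $D\subseteq Y$ be a closed convex cone with positive dual cone $D^*$. We consider the problem
$$\min f(x)\quad\text{s.t.}\quad g(x)\in D,\ x\in X, \tag{8}$$
always together with a feasible point $\bar x$. Its image is
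$$\mathcal K_{\bar x}=\{(f(\bar x)-f(x),g(x)):x\in X\}.$$
For any nonempty $K\subseteq\mathbb R\times Y$, the extended image is $\mathcal E(K)=K-(\mathbb R_+\times D)$. Let $W$ be its projection on $Y$, and let $\Gamma=\operatorname{cl}\operatorname{pos}W$. The multipliers of $\mathcal E(K)$ are exactly the multipliers of $K$ which lie in $D^*$.

For $K=\mathcal K_{\bar x}$ we have $W=g(X)-D$, and feasibility of $\bar x$ gives $-D\subseteq W$. In this case we speak of the multipliers of the problem. They are the $\lambda\in D^*$ such that
$$f(x)-\lambda(g(x))\ge f(\bar x)\qquad\forall x\in X.$$

Put $\mathcal H_u=\{(u,O):u>0\}$ and
$$\mathcal E_k(K)=\Big\{\sum_{i=1}^kt_iz_i:\ z_i\in\mathcal E(K),\ t_i\ge0,\ \sum_it_i\le1\Big\}.$$
The regularity condition of order $k$ is
$$\mathcal H_u\cap TC(\mathcal E_k(K))=\emptyset. \tag{$R_k$}$$
Since $\mathcal E_k(K)$ is star-shaped about the origin, its tangent cone is $\operatorname{cl}\operatorname{pos}_k\mathcal E(K)$. It follows that
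$$(R_k)\iff\mu_k(\mathcal E(K))<\infty. \tag{9}$$
Indeed, the closed cone $\{u\le M\|v\|\}$ misses $\mathcal H_u$. Conversely, if $(u_n,v_n)\in\operatorname{pos}_k\mathcal E(K)$ and $u_n>n\|v_n\|$, then $(1,v_n/u_n)\to(1,O)$. In particular, each $(R_k)$ is necessary for the existence of a multiplier.

**Definition 4.1.** Let $D$ and $W$ come from a problem (8). The integer $k\ge1$ is *decisive* for $(D,W)$ if every problem (8) with the same $D$ and $W$ whose image satisfies $(R_k)$ has a multiplier.

Recall that $D$ is *normal* if there is $\kappa$ with $\|d\|\le\kappa\|d+d'\|$ for all $d,d'\in D$. Examples are $\{O\}$, the pointed closed convex cones of $\mathbb R^m$, the positive cones of Banach lattices, and finite products of these.

**Theorem 4.1.**

*(i) Let $K\subseteq\mathbb R\times Y$ be nonempty. Suppose that $\Gamma$ is finitely normed, and let $r=\dim L(\Gamma)$. Then $K$ has a multiplier in $D^*$ if and only if $(R_{r+1})$ holds.*

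*(ii) In problem (8), let $D$ be normal and let $Y$ not contain $\ell_1$. Then some $k$ is decisive for $(D,W)$ if and only if $\Gamma$ is finitely normed.*

*(iii) If $Y$ contains $\ell_1$, there is a problem with $D=\{O\}$ for which $k=2$ is decisive and $\Gamma$ is not finitely normed.*

*(iv) In problem (8), let $D$ be normal and let $\operatorname{cl}\operatorname{cone}W$ be convex. Then, for any $Y$, an integer $k$ is decisive if and only if $\Gamma$ is finitely normed and $k>\dim L(\Gamma)$.*

*Moreover, if $D=\{O\}$ and $k$ is not decisive, a counterexample exists with the given $X$, $g$ and $\bar x$. Its objective is a Lipschitz function of $g(x)$, and $\bar x$ is a global minimum point.*

The next lemma turns the sets of Section 3 into optimization problems.

**Lemma 4.1.** *Let $D$ and $W$ come from a problem (8). Let $Z\subseteq\mathbb R\times\operatorname{cone}W$ be nonempty and satisfy $u\le M\,d(v;D)$ on $\operatorname{pos}_kZ$, with $M\ge0$. There is a problem with the same $D$ and $W$ such that $\mu_k(\mathcal E(\mathcal K_{\bar x}))\le M$, the point $\bar x$ is a global minimum point, and every multiplier of the problem is a multiplier of $Z$. If $D=\{O\}$, only the objective needs to be changed.*

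*Proof.* Take $\varphi$ from Lemma 3.5. Minimize $-\varphi(y)$ subject to $y\in W$ and $y\in D$, at the feasible point $O$. The set of feasible perturbations is $W-D=W$, and $O$ is optimal by (4).

A nonnegative combination of $k$ points of the extended image has the form
$$\Big(\sum_{i=1}^k\varphi(y_i)-s,\ \sum_{i=1}^ky_i-d\Big),\qquad s\ge0,\ d\in D.$$
So (4) gives $\mu_k\le M$. A multiplier $\lambda$ satisfies $\varphi+\lambda\le0$ on $W$, hence on $\operatorname{cone}W$, and so it is a multiplier of $Z$. If $D=\{O\}$, the objective $-\varphi\circ g$ on the original set $X$ produces the same image. □

*Proof of Theorem 4.1.* Part (i) follows from Theorem 2.1 and (9), and it gives the "if" parts of (ii) and (iv). Part (iii) follows from Example 3.1, with $X=V$, $g(x)=x$ and $\bar x=O$. The final assertion is Lemma 4.1 applied to the extended image of any counterexample.

It remains to prove the "only if" parts. Let $D$ be normal and $k$ decisive.

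(A) *The cone $-D$ has $(P_k)$.* Normality gives $\|v\|\le\kappa\,d(v;D)$ on $-D$, and $-D\subseteq W$. Hence Lemma 4.1 applies to every nonempty $Z\subseteq\mathbb R\times(-D)$ with $\mu_k(Z)<\infty$. The resulting problem has a multiplier, and therefore so does $Z$.

By Theorem 3.1(ii), $D$ is finitely normed. A normal cone is pointed, so Lemma 2.2 gives $\eta\in Y^*$ with $\|d\|\le\eta(d)$ on $D$. For $v\in Y$ and $d\in D$ we then have $\|v\|-\eta(v)\le\|v-d\|-\eta(v-d)$. Consequently
$$\|v\|-\eta(v)\le(1+\|\eta\|)\,d(v;D)\qquad\forall v\in Y. \tag{10}$$

(B) *The set $W$ has $(P_k)$.* Let $Z\subseteq\mathbb R\times\operatorname{cone}W$ have $M=\mu_k(Z)<\infty$, and put
$$Z'=\{(u-M\eta(v),v):(u,v)\in Z\}.$$
By (10), Lemma 4.1 applies to $Z'$ with constant $M(1+\|\eta\|)$. Since $k$ is decisive, $Z'$ has a multiplier $\lambda$. Then $\lambda-M\eta$ is a multiplier of $Z$.

Theorem 3.1 with $V=W$ completes the proof. □

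**Remark.** In $\mathbb R^m$ every closed convex cone is finitely normed. The condition $\mathcal H_u\cap TC(\operatorname{conv}\mathcal E(K))=\emptyset$ of [13] presupposes that $\operatorname{cl}\operatorname{conv}\mathcal E(K)$ contains the origin, and it then implies every $(R_k)$. So (i) recovers the regularity conclusion of [13, Theorem 4.1] without the simplex test. Parts (ii) and (iii) together characterize the Banach spaces which do not contain $\ell_1$.

**Example 4.1.** Let $X$ be the set of measurable functions $x:[0,1]\to[0,1]$. Impose the constraint $x(1-x)=0$ in $L^p[0,1]$, together with $m$ scalar equations, and assume feasibility. For $p=1$, the cone $\Gamma\subseteq\mathbb R^m\times L^1_+$ is finitely normed and $\dim L(\Gamma)\le m$. Thus $m+1$ is decisive. For $1<p<\infty$ and $m=0$, we have $\Gamma=L^p_+$. This cone contains a normalized weakly null sequence, so it is not finitely normed, and no $k$ is decisive.

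**Example 4.2.** Let $X=[-1,1]$, $Y=\ell_2$, $D=\{O\}$ and $g(x)=(2^{-n}x^{2n-1})_{n\ge1}$. Since $g$ is odd, $\Gamma$ is the closed span of $g(X)$, which is $\ell_2$. By (ii), for every $k$ there is a Lipschitz objective on $[-1,1]$ which satisfies $(R_k)$ at $0$ and has no multiplier. The obstruction thus occurs even for an analytic constraint in one real variable.

## 5 Comparison with calmness

By (9), condition $(R_1)$ says that $f(\bar x)-f(x)\le M\,d(g(x);D)$ on $X$ for some $M$. This is the global form of Clarke's calmness [5], and $\mu_1$ is the least exact penalty coefficient; compare [6, 15]. At the other end, $\mu$ is the least norm of a multiplier. We now determine which of the intermediate constants $\mu_k$ control $\mu$.

For $w_1,\dots,w_j\in Y$ with $j\ge2$, put
$$b=\frac1j\sum_iw_i,\qquad\rho=\min\Big\{\Big\|\sum_is_iw_i-b\Big\|:\ \sum_is_i=1,\ \min_is_i=0\Big\}.$$
For a simplex, $\rho$ is the distance from the barycenter to the relative boundary. The case $b=O$, $\rho>0$ is a minimal positive dependence. The next theorem is therefore a quantitative counterpart of Boltyanskii's theorem [2].

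**Theorem 5.1.** *In problem (8), let $D$ be normal and let $Y$ not contain $\ell_1$. For each $k\ge1$ the following conditions are equivalent.*

*(i) There is a constant $C$ such that every problem with the same $D$ and $W$ which satisfies $(R_k)$ has a multiplier of norm at most $C\mu_k(\mathcal E(\mathcal K_{\bar x}))$.*

*(ii) $\Gamma$ is finitely normed, and there is $\gamma\ge0$ such that $\rho\le\gamma\|b\|$ whenever $w_1,\dots,w_j\in\operatorname{cone}W$ and $k<j\le1+\dim L(\Gamma)$.*

*Proof.* (i) ⇒ (ii). The cone $\Gamma$ is finitely normed by Theorem 4.1. Part (B) of that proof also gives
$$\mu(Z)\le C'\mu_k(Z),\qquad C'=C(1+\|\eta\|)+\|\eta\|,$$
for all nonempty $Z\subseteq\mathbb R\times\operatorname{cone}W$ with $\mu_k(Z)<\infty$.

Let $j>k$ and $w_1,\dots,w_j\in\operatorname{cone}W$. We may assume $\rho>\|b\|$. Every convex combination of at most $k$ of the $w_i$ has norm at least $\rho-\|b\|$. Hence $Z=\{(1,w_i):1\le i\le j\}$ has $\mu_k(Z)\le1/(\rho-\|b\|)$. Since $(1,b)\in\operatorname{pos}Z$, we have $1\le\mu(Z)\|b\|$. Thus $\rho\le(1+C')\|b\|$.

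(ii) ⇒ (i). Let $\mathcal E$ be the extended image of such a problem, and let $k<j\le1+\dim L(\Gamma)$. Take $(u_i,w_i)\in\operatorname{cone}\mathcal E$ for $i=1,\dots,j$, and put $y=\sum_iw_i=jb$. Let $s$ attain the minimum defining $\rho$, and let $\tau=\max_is_i\ge1/j$. Write
$$\sum_i(u_i,w_i)=\sum_i\frac{s_i}{\tau}(u_i,w_i)+\sum_i\Big(1-\frac{s_i}\tau\Big)(u_i,w_i).$$
Each sum on the right has nonnegative coefficients, at least one of which is zero. So both belong to $\operatorname{pos}_{j-1}\mathcal E$. The $Y$-component of the first has norm at most $j(\rho+\|b\|)\le(1+\gamma)\|y\|$. That of the second therefore has norm at most $(2+\gamma)\|y\|$. It follows that
$$\mu_j(\mathcal E)\le(3+2\gamma)\mu_{j-1}(\mathcal E).$$
Iterate this inequality and apply Theorem 2.1 and Lemma 2.1. If $k>\dim L(\Gamma)$, no iteration is needed, since $\mu_j$ is nondecreasing in $j$. □

**Example 5.1.** The calm but irregular problem of [13, Example 5.1] has $g(x)=(x,-2x^2)$ and $D=\{O\}$. Here $\Gamma$ is a half-plane, so (ii) holds for $k=2$. For $t>0$, the vectors $(\pm1,-2t)$ lie in $\operatorname{cone}W$ and have $\rho=1$ and $\|b\|=2t$. So (ii) fails for $k=1$, although the two vectors are never positively dependent.

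## 6 Comparison with interior-point conditions

Slater's condition, and more generally $O\in\operatorname{int}W$, imply $\operatorname{cone}W=Y$. If $D$ is normal and $Y$ is infinite-dimensional, Theorem 4.1(iv) then shows that no $k$ is decisive. The conditions $(R_k)$ taken together are nevertheless sufficient. Hence the counterexamples of Theorem 4.1 must in general depend on $k$.

**Theorem 6.1.** *If $\operatorname{cone}W=Y$, then $K$ has a multiplier in $D^*$ if and only if $(R_k)$ holds for every $k$.*

*Proof.* Only sufficiency needs proof. Write $\mathcal E=\mathcal E(K)$. The sets
$$A_N=\{v:\ (u,v)\in\operatorname{cone}\mathcal E\text{ for some }u\ge-N\},\qquad N\in\mathbb N,$$
cover $Y$. By Baire's theorem, some $\operatorname{cl}A_N$ contains a closed ball with center $v_0$ and radius $\varepsilon>0$. Choose $u_0$ with $(u_0,-v_0)\in\operatorname{cone}\mathcal E$.

Let $(u,v)\in\operatorname{pos}_k\mathcal E$ with $\|v\|\le\varepsilon$. There are $(u_n,v_n)\in\operatorname{cone}\mathcal E$ with $u_n\ge-N$ and $v_n\to v_0-v$. By (9),
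$$u+u_0+u_n\le\mu_{k+2}(\mathcal E)\,\|v-v_0+v_n\|\to0 .$$
Thus $u\le N-u_0$, a bound independent of $k$. By homogeneity $\mu(\mathcal E)\le(N-u_0)/\varepsilon$, and Lemma 2.1 gives a multiplier. □

## 7 Further developments

Three questions are not answered here. The first is to describe the nonconvex sets $W$ which admit a decisive $k$ in spaces containing $\ell_1$. The second is to find the analogue of Theorem 4.1(ii) when $D\ne\{O\}$ and the map $g$ itself, rather than the set $W$, is fixed. The third is to treat cones $D$ which are not normal.

## References

[1] Bessaga C. and Pełczyński A., *On Bases and Unconditional Convergence of Series in Banach Spaces*, Studia Math., Vol. 17, pp. 151–164, 1958.

[2] Boltyanskii V.G., *Helly's Theorem for H-Convex Sets*, Dokl. Akad. Nauk SSSR, Vol. 226, pp. 249–252, 1976.

[3] Boţ R.I., Csetnek E.R. and Moldovan A., *Revisiting Some Duality Theorems via the Quasirelative Interior in Convex Optimization*, J. Optim. Theory Appl., Vol. 139, pp. 67–84, 2008.

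[4] Brunel A. and Sucheston L., *On B-Convex Banach Spaces*, Math. Systems Theory, Vol. 7, pp. 294–299, 1974.

[5] Clarke F.H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] Dien P.H., Mastroeni G., Pappalardo M. and Quang P.H., *Regularity Conditions for Constrained Extremum Problems via Image Space*, J. Optim. Theory Appl., Vol. 80, pp. 19–37, 1994.

[7] Flores-Bazán F., Flores-Bazán F. and Vera C., *A Complete Characterization of Strong Duality in Nonconvex Optimization with a Single Constraint*, J. Global Optim., Vol. 53, pp. 185–201, 2012.

[8] Flores-Bazán F. and Mastroeni G., *Strong Duality in Cone Constrained Nonconvex Optimization*, SIAM J. Optim., Vol. 23, pp. 153–169, 2013.

[9] García-Castaño F. and Melguizo Padial M.A., *On Dentability and Cones with a Large Dual*, arXiv:2401.10102.

[10] Giannessi F., *Constrained Optimization and Image Space Analysis*, Vol. 1, Springer, 2005.

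[11] Ivanov G., *On Banach Spaces with the Helly Approximation Property*, arXiv:2603.22743, 2026.

[12] Ivanov G. and Kadets V., *Optimality of No-Dimensional Bounds in Banach Spaces*, arXiv:2607.04093, 2026.

[13] Moldovan A. and Pellegrini L., *On a Necessary and Sufficient Condition for Regularity in Constrained Optimization*, Working Paper 31, Dipartimento di Scienze Economiche, Università di Verona, 2006.

[14] Pellegrini L., *On Generalized Constrained Optimization and Separation Theorems*, Taiwanese J. Math., Vol. 15, pp. 659–671, 2011.

[15] Peng J.-W., Kasimbeyli R., Flores-Bazán F. and Yao J.-C., *Strong Duality in Nonconvex Constrained Programming via Image Space Analysis and Nonlinear Cone Separation*, arXiv:2612.34844, 2026.

[16] Rosenthal H.P., *A Characterization of Banach Spaces Containing $\ell^1$*, Proc. Nat. Acad. Sci. USA, Vol. 71, pp. 2411–2413, 1974.
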